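\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Czx}{\widehat C_{ZX}}
\DeclareMathOperator{\tr}{tr}

\title{Dual Instrumental Variable Regression without Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of kernel instrumental variable (IV) regression when the
underlying integral equation need not have a solution, so that the target is its
least-squares solution. We give a cross-fitted version of DualIV that has a closed form and
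is consistent in RKHS norm without realizability or invertible covariance operators. It
attains the optimal rate at every level $\omega$ of misspecification, without knowing
$\omega$. For smoothness $s$, ill-posedness $a$ and dimension $d$, the optimal squared $L^2$
error is of order $n^{-2s/(2s+2a+d)}+(\omega^2/n)^{2s/(2s+4a+d)}$, so a fixed amount of
misspecification doubles the degree of ill-posedness. We also show that no estimator is
consistent if the first stage is only assumed to be continuous.
\end{abstract}

%%%%
\section{Introduction}

Instrumental variables are a standard way to learn the effect of a treatment $X$ on an
outcome $Y$ when both are influenced by something unobserved. In studies of education and
earnings, for example, quarter of birth has served as an instrument $Z$ for years of
schooling \cite{AK91}. One looks for a function $f$ such that $Y-f(X)$ has mean zero at every
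value of $Z$.

Such a function may not exist. An instrument can have a small direct effect on the outcome,
and two valid instruments can shift different groups of people whose returns to schooling
differ \cite{IA94}. The natural target is then the function that comes closest to satisfying
the restrictions in mean square \cite{HI03,AC07,Shen26}. The existing minimax theory of
nonparametric IV regression does not cover this case. It assumes \emph{realizability},
meaning that an exact solution exists.

The DualIV method of Muandet et al.\ \cite{Muandet20} starts from this mean-square problem.
Their main theorem presents the structural function as a saddle point, assuming realizability
and continuity of the law of $X$ given $Z$. Its statistical counterpart states that a kernel
estimator of the saddle point is consistent in RKHS norm, provided that two covariance
operators have bounded inverses. They leave consistency under weaker assumptions open.

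In this paper, we remove both realizability and invertibility, and we replace consistency by
matching upper and lower bounds. Our results are as follows.
\begin{enumerate}
\item After a necessary correction of the saddle-point problem, a cross-fitted estimator is
consistent in RKHS norm whenever the least-squares solution exists and the dual space
contains the conditional means of the hypotheses (Theorem~\ref{thm:consistency}). The
regression of $Y$ on $Z$ may be any bounded measurable function.
\item With a data-driven regularization parameter, the estimator attains the minimax rate
at all levels $\omega$ of misspecification, with no logarithmic loss
(Theorem~\ref{thm:main}). In the Sobolev setting (Theorem~\ref{thm:sobolev}), the rate for
the squared $L^2$ error is
\begin{equation}\label{eq:headline}
 r_n(\omega)=n^{-\frac{2s}{2s+2a+d}}+\Big(\frac{\omega^2}{n}\Big)^{\frac{2s}{2s+4a+d}}.
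\end{equation}
The first term is the classical rate \cite{HH05,CR11}. The second is, to our knowledge, new.
\item The condition on the conditional means cannot be replaced by continuity. Under
continuity alone, no estimator is consistent (Theorem~\ref{thm:impossible}).
\end{enumerate}

Section~\ref{sec:iv} describes the problem and earlier work. Section~\ref{sec:dual} gives the
dual formulation and the main theorem, and Section~\ref{sec:kernel} constructs the estimator.
Section~\ref{sec:example} treats Sobolev classes, and Section~\ref{sec:conclusion} discusses
limitations. The proofs are in Appendix~\ref{sec:proofs}.

%%%%
\section{Instrumental variable regression}\label{sec:iv}

Let $(X,Y,Z)\sim P$, where $X$ and $Z$ take values in Polish spaces $\mathcal X$ and
$\mathcal Z$, and $|Y|\le1$. Let $\F$ and $\U$ be separable reproducing kernel Hilbert spaces
(RKHSs) on $\mathcal X$ and $\mathcal Z$. Their kernels $k$ and $l$ are measurable and bounded
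by one, and their feature maps are $\phi$ and $\varphi$. We write $\|\cdot\|_2$ for the norm
of $L^2(P_Z)$, $\|\cdot\|_\infty$ for that of $L^\infty(P_X)$, and
$(g\otimes h)f=\langle h,f\rangle g$. Define
\[
 T:\F\to L^2(P_Z),\quad Tf=\E[f(X)\mid Z=\cdot\,],\qquad A=T^*T,\qquad r=\E[Y\mid Z=\cdot\,].
\]
If $Y=f(X)+\varepsilon$ with $f\in\F$ and $\E[\varepsilon\mid Z]=0$, then $f$ solves the
integral equation \cite{NP03}
\begin{equation}\label{eq:integral}
 Tf=r .
\end{equation}
We do not assume that \eqref{eq:integral} has a solution, in $\F$ or in any larger space. Nor
do we assume that $T$ is injective.

\subsection{Previous work}

Minimax rates for solvable equations go back to Hall and Horowitz \cite{HH05} and Chen and
Reiss \cite{CR11}. Singh et al.\ \cite{Singh19} introduced a two-stage kernel estimator.
Meunier et al.\ \cite{Meunier24} showed that it is minimax optimal in $L^2$ for the
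minimum-norm solution, given a large enough first-stage sample. Baquet and Van Bever
\cite{Baquet26} extend this analysis to general link conditions and to targets outside the
RKHS.

A second line of work uses saddle-point formulations. DualIV builds on the dual embeddings of
Dai et al.\ \cite{Dai17}. Versions in which the dual function depends on the instrument alone
are analyzed in \cite{Dikkala20,Liao20,Bennett23}, and Wang et al.\ \cite{Wang21} obtain
minimax rates for the kernel version under realizability. Zhang et al.\ \cite{Zhang23}
minimize a kernel moment criterion instead.

\paragraph{When the equation has no solution.}
If \eqref{eq:integral} is solvable, all nondegenerate weightings of the moment conditions
lead to the same solutions. Otherwise the weighting determines the target, and regularizing
the dual function changes the weighting. The bound of Dikkala et al.\
\cite[Theorem~1]{Dikkala20} allows the solution to lie outside the hypothesis class, but it
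does not tend to zero when the approximation error is fixed.

Pseudo-true parameters are studied by Hall and Inoue \cite{HI03} for GMM and by Ai and Chen
\cite{AC07} for sieve estimators. The work closest to ours is that of Shen et al.\
\cite{Shen26}. They develop inference on functionals of least-squares solutions, together
with upper bounds for adversarial learners of the nuisance functions. El Khoury et al.\
\cite{ElKhoury26} estimate the gradient of the same mean-square objective for a
finite-dimensional parameter, under rate conditions that involve an estimate of $r$. We are
not aware of an earlier minimax rate for the least-squares solution itself, or of a result
that identifies its dependence on the level of misspecification.

%%%%
\section{Dual IV without realizability}\label{sec:dual}

This section defines the target, describes it as a saddle point, and states how well it can
be estimated.

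\subsection{Risk minimization}

As in \cite{Muandet20}, the risk is
\[
 R(f)=\tfrac12\E\big[(Y-Tf(Z))^2\big]=\tfrac12\|Tf-r\|_2^2+\tfrac12\E\big[(Y-r(Z))^2\big].
\]
We suppose that $R$ has a minimizer in $\F$, and let $f^*$ be the minimizer of smallest norm.
Put $u^*=Tf^*-r$. Then
\begin{equation}\label{eq:normal}
 T^*u^*=0,\qquad f^*\perp\ker A,\qquad R(f)-R(f^*)=\tfrac12\|A^{1/2}(f-f^*)\|_\F^2 .
\end{equation}
Realizability is the case $u^*=0$. We call $\|u^*\|_2\in[0,1]$ the \emph{level of
misspecification}.

\subsection{Dual formulation}

The objective in \cite{Muandet20} is $\E[(f(X)-Y)u(Y,Z)]-\frac12\E[u(Y,Z)^2]$. Its maximum
over $u$ equals $\frac12\E[(\E[f(X)\mid Y,Z]-Y)^2]$, which in general differs from $R(f)$.
For example, let $Z$ and $H$ be independent uniform signs, $X=(Z+H)/3$ and $Y=X+H/3$, and let
$\F$ consist of the functions $x\mapsto\theta x$. The instrument is valid and $R$ is minimized
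at $\theta=1$. But $(Y,Z)$ determines $X$, so that saddle point has the ordinary least-squares
slope $3/2$. The saddle-point theorem of \cite{Muandet20} therefore needs a correction. We
follow \cite{Dikkala20,Liao20} and let the dual function depend on $Z$ only:
\[
 \Psi(f,u)=\E[(f(X)-Y)u(Z)]-\tfrac12\E[u(Z)^2],\qquad f\in\F,\quad u\in L^2(P_Z).
\]
The following elementary fact requires neither continuity nor realizability.

\begin{proposition}\label{prop:saddle}
A pair $(f,u)$ is a saddle point of $\Psi$ if and only if $f$ minimizes $R$ and $u=u^*$.
\end{proposition}

\subsection{Interpreting the dual function}

The dual function $u^*$ is the part of the moment conditions that no hypothesis can remove.
An informal calculation shows why it affects the rate. Perturbing $(T,r)$ by $(\dot T,\dot r)$
changes the normal equation $T^*(Tf^*-r)=0$, to first order, by
\[
 T^*(\dot Tf^*-\dot r)+\dot T^*u^* .
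\]
To recover $f^*$ we must apply $A^{-1}$. The first term carries a factor $T^*$, which cancels
half of this inverse. The second term is absent under realizability and has no such factor.
In numerical linear algebra, the same effect makes the sensitivity of least squares depend on
the squared condition number when the residual is nonzero \cite{Wedin73}.

There is a further difficulty. We assume no smoothness of $u^*$, so it cannot be estimated at
any uniform rate. Our estimator has to work without an accurate dual function.

\subsection{Theoretical analysis}

We say that the first stage is \emph{closed} if $Tf$ has a version in $\U$ for every
$f\in\F$. Conditions of this kind are common in kernel and adversarial IV regression
\cite{Singh19,Dikkala20}. Let $Mf$ be the version of smallest norm. By the closed graph
theorem, $M:\F\to\U$ is bounded. Define
\[
 \|f\|_\lambda^2=\|Tf\|_2^2+\lambda\|f\|_\F^2,\qquad C=\E[\varphi(Z)\otimes\varphi(Z)],\qquad
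 \N(t)=\tr\big(C(C+t)^{-1}\big).
\]

\begin{assumption}\label{asm}
The first stage is closed. For some $B\ge1$ and $\alpha,p\in(0,1]$, and for all $f\in\F$ and
$t\in(0,1]$,
\[
 \text{(i)}\quad\|f\|_\infty^2+\|Mf\|_\U^2\le Bt^{-\alpha}\|f\|_t^2,
 \qquad\qquad\text{(ii)}\quad\N(t)\le Bt^{-p}.
\]
\end{assumption}

Closedness alone implies Assumption~\ref{asm} with $\alpha=p=1$ and $B=1+\|M\|^2$. Smaller
exponents describe easier problems. Condition (i) measures the strength of the instrument,
and is an analogue of the embedding condition in kernel regression \cite{FS20}. Condition
(ii) is the usual bound on the effective dimension \cite{CDV07}.

Fix $B,\alpha,p$. For $\beta\ge0$ and $\omega\in[0,1]$, let $\mathcal P(\beta,\omega)$ be the
set of distributions that satisfy Assumption~\ref{asm} and
\[
 f^*=A^{\beta/2}h\ \text{ for some }\|h\|_\F\le1,\qquad \|u^*\|_2\le\omega .
\]
The rate is governed by
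\begin{equation}\label{eq:Lambda}
 \Lambda_n(\omega)=\max\Big\{n^{-\frac1{1+\beta+\alpha p}},\ 
 \Big(\frac{\omega^2}{n}\Big)^{\frac1{1+\beta+\alpha}}\Big\}.
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:main}
Let $1+\beta>\alpha$, and suppose that $2n$ independent observations are available.
\begin{enumerate}
\item[(a)] Let $\hat f$ be the output of Algorithm~\ref{alg}, which does not use $\omega$ or
$B$. For each $\delta\in(0,1)$ there are $K$ and $n_0$, depending only on
$(B,\alpha,p,\beta,\delta)$, with the following property. For all $n\ge n_0$,
$\omega\in[0,1]$ and $P\in\mathcal P(\beta,\omega)$, with probability at least $1-\delta$,
\[
 \|A^{\gamma/2}(\hat f-f^*)\|_\F^2\le K\Lambda_n(\omega)^{\beta+\gamma}
 \qquad\text{for all }\gamma\in[0,1].
\]
\item[(b)] Let $k$ and $l$ be the linear kernel on the unit ball of $\ell^2$, and let
$B\ge24$. There is $c>0$, depending only on $(\alpha,p,\beta)$, such that for all $n\ge1$, all
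$\omega,\gamma\in[0,1]$ and every $\F$-valued estimator $\tilde f$,
\[
 \sup_{P\in\mathcal P(\beta,\omega)}
 \Pr\Big(\|A^{\gamma/2}(\tilde f-f^*)\|_\F^2\ge c\Lambda_n(\omega)^{\beta+\gamma}\Big)\ge\frac18 .
\]
\end{enumerate}
\end{theorem}

The case $\gamma=0$ is the RKHS norm considered in \cite{Muandet20}, and $\gamma=1$ is the
excess risk, by \eqref{eq:normal}. The condition $1+\beta>\alpha$ excludes only
$(\alpha,\beta)=(1,0)$. Part (b) applies to estimators that know $\omega$, so adapting to
$\omega$ costs at most a constant. The two terms in \eqref{eq:Lambda} are equal at
\begin{equation}\label{eq:omega0}
 \omega_0=n^{-\frac{\alpha(1-p)}{2(1+\beta+\alpha p)}} .
\end{equation}
Misspecification leaves the minimax rate unchanged up to this level, and slows it beyond.

The next result shows that the continuity assumption of \cite{Muandet20} cannot take the
place of closedness, even for consistency at each fixed distribution.

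\begin{theorem}\label{thm:impossible}
Let $k$ be the linear kernel on the unit ball of $\ell^2$, and let
$\mathcal Z=\mathbb N\times[0,1]$. For every sequence of estimators $\tilde f_n$ there is a
distribution $P$ such that $T$ is injective, $f^*$ exists, the law of $(X,Y)$ given $Z=z$ is
continuous in $z$ in total variation, and $\|\tilde f_n-f^*\|_\F$ does not tend to zero in
probability.
\end{theorem}

%%%%
\section{Kernelized DualIV with cross-fitting}\label{sec:kernel}

Split the data into halves $(x_i,y_i,z_i)_{i=1}^n$ and $(x_i',y_i',z_i')_{i=1}^n$, and set
\begin{align*}
 \Sigma&=\frac1n\sum_i\varphi(z_i)\otimes\varphi(z_i)+\frac1n\,\mathcal I, &
 \Czx&=\frac1n\sum_i\varphi(z_i)\otimes\phi(x_i),\\
 \hat b'&=\frac1n\sum_i y_i'\varphi(z_i'), &
 \Czx'&=\frac1n\sum_i\varphi(z_i')\otimes\phi(x_i'),
\end{align*}
where $\mathcal I$ is the identity. A saddle point satisfies one stationarity equation for
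each player, and the cross-covariance operator appears in both. We estimate its two
occurrences on different halves. The dual response to $f$ and the resulting gradient are
\[
 \hat u(f)=\Sigma^{-1}(\Czx'f-\hat b'),\qquad \widehat G(f)=\Czx^*\,\hat u(f).
\]
Given $\lambda>0$ and an integer $m\ge1$, start from $\hat f^0=0$ and solve
\begin{equation}\label{eq:iteration}
 \widehat G(\hat f^j)+\lambda(\hat f^j-\hat f^{j-1})=0,\qquad j=1,\dots,m.
\end{equation}
Put $\hat f_\lambda=\hat f^m$, or $\hat f_\lambda=0$ if these linear equations are singular.

The dual ridge parameter is fixed at $1/n$. This is typically far too small for estimating
$u^*$, but it keeps the bias in the weighting at the level of the sampling noise. Each
ingredient has a precedent. Split-sample IV is due to Angrist and Krueger \cite{AK95}, and
Newey and Robins \cite{NR18} combine cross-fitting with undersmoothing. Ridge parameters of
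order $1/n$ arise in minimax linear estimation of scalar functionals \cite{HMZ19,HW21}. The
recursion \eqref{eq:iteration} is iterated Tikhonov regularization \cite{EHN96}, which is used
for IV regression in \cite{Bennett23}.

\begin{proposition}\label{prop:matrix}
Let $\mathbf L_{ij}=l(z_i,z_j)$, $\mathbf L'_{ij}=l(z_i,z_j')$, $\mathbf L''_{ij}=l(z_i',z_j')$,
$\mathbf K'_{ij}=k(x_i',x_j)$ and $\mathbf P=(\mathbf L+I)^{-1}\mathbf L'$. The equations
\eqref{eq:iteration} are nonsingular exactly when $\mathbf P\mathbf K'+n\lambda I$ is. In that
case $\hat f^j=\sum_i\mathbf a^j_ik(x_i,\cdot)$, where $\mathbf a^0=0$ and
\[
 \mathbf a^j=(\mathbf P\mathbf K'+n\lambda I)^{-1}(\mathbf P\mathbf y'+n\lambda\,\mathbf a^{j-1}).
\]
Moreover, for any $f\in\F$ and $\mathbf e=(f(x_i')-y_i')_{i=1}^n$,
\begin{equation}\label{eq:omegahat}
 \hat\omega(f)^2:=\langle\hat u(f),\Sigma\,\hat u(f)\rangle_\U
 =n^{-1}\mathbf e^\top(\mathbf L''-\mathbf L'^{\top}\mathbf P)\,\mathbf e .
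\end{equation}
\end{proposition}

\begin{theorem}[Consistency]\label{thm:consistency}
Suppose that $f^*$ exists and the first stage is closed. Fix $m\ge1$. If $\lambda\to0$ and
$n\lambda^2\to\infty$, then $\|\hat f_\lambda-f^*\|_\F\to0$ in probability.
\end{theorem}

This answers, for the corrected formulation, the question raised in
\cite[Appendix~D]{Muandet20}. The two operators assumed there to have bounded inverses are
compact, so that assumption forces both RKHSs to be finite-dimensional. With universal kernels
the instrument then takes finitely many values, and closedness holds automatically.

\paragraph{Hyperparameter selection.}
The rate-optimal choice of $\lambda$ depends on the level of misspecification, which cannot
be estimated uniformly when $u^*$ is arbitrary. The proof shows, however, that the additional
error is controlled by $\hat\omega(f^*)$, the size of the empirical dual function at $f^*$. A
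pilot estimate of $f^*$ recovers this quantity accurately enough. This gives
Algorithm~\ref{alg}, whose cost is $O(n^3)$. The idea of tuning through the dual function
appears as a heuristic, with a different rule, in \cite{Muandet20}.

\begin{algorithm}[h]
\caption{Cross-fitted DualIV}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Two samples of size $n$, kernels $k,l$, and exponents $\alpha,p,\beta$.
\STATE $m\leftarrow\lceil(1+\beta)/2\rceil$ and $\lambda_0\leftarrow\Lambda_n(0)$.
\STATE Compute $\hat f_{\lambda_0}$ by Proposition~\ref{prop:matrix}.
\STATE Compute $\hat\omega\leftarrow\hat\omega(\hat f_{\lambda_0})$ by \eqref{eq:omegahat}.
\STATE $\hat\lambda\leftarrow\min\{1,\Lambda_n(\hat\omega)\}$.
\ENSURE $\hat f=\hat f_{\hat\lambda}$.
\end{algorithmic}
\end{algorithm}

%%%%
\section{Example: Sobolev classes}\label{sec:example}

We now compare with the classical theory in its usual setting. Let $\mathcal X$ be the torus
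$\TT^d$ and let $(e_j)$ be its real orthonormal trigonometric basis. Write $|j|$ for the
length of the frequency vector of $e_j$, and put $\langle j\rangle=(1+|j|^2)^{1/2}$ and
$\|f\|_{H^t}^2=\sum_j\langle j\rangle^{2t}\langle f,e_j\rangle_{L^2}^2$. Fix $s>d/2$ and $a>0$.
Let $\F=H^s$, with its norm multiplied by a constant so that $k\le1$. Let $\mathcal S(\omega)$
be the set of distributions with a closed first stage, $\|f^*\|_\F\le1$, $\|u^*\|_2\le\omega$,
and
\begin{equation}\label{eq:link}
 B_0^{-1}\|f\|_{H^{-a}}\le\|Tf\|_2\le B_0\|f\|_{H^{-a}},\qquad
 \|Mf\|_\U\le B_0\|f\|_{H^{d/2}},\qquad \N(t)\le B_0t^{-\frac d{2a+d}}
\end{equation}
for all $f\in\F$ and $t\in(0,1]$. The first condition says that the degree of ill-posedness is
$a$. The other two hold, for instance, if $Z$ is uniform on finitely many copies of $\TT^d$,
$\U=H^{a+d/2}$, and $T$ maps $H^{d/2}$ boundedly into this space.

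\begin{theorem}\label{thm:sobolev}
Let $r_n(\omega)$ be as in \eqref{eq:headline}. The constants below do not depend on
$n$, $\omega\in[0,1]$ or $P$.
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg} with $\alpha=\frac{2a+d}{2s+2a}$, $p=\frac d{2a+d}$ and
$\beta=0$. For each $\delta\in(0,1)$ there are $K$ and $n_0$ such that, for all $n\ge n_0$ and
$P\in\mathcal S(\omega)$, we have $\|\hat f-f^*\|_{L^2(\TT^d)}^2\le Kr_n(\omega)$ with
probability at least $1-\delta$.
\item[(b)] Let $\mathcal Z=\TT^d\times\{\pm1\}$, let $\U$ be $H^{a+d/2}$ on each copy of the
torus, normalized so that $l\le1$, and let $B_0$ be large enough. There is $c>0$ such that
every estimator satisfies
$\sup_{P\in\mathcal S(\omega)}\Pr\big(\|\tilde f-f^*\|_{L^2(\TT^d)}^2\ge c\,r_n(\omega)\big)\ge1/8$.
\end{enumerate}
\end{theorem}

The classical rate thus survives exactly when $\omega=O(n^{-a/(2s+2a+d)})$. For fixed
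$\omega>0$, the rate is that of a realizable problem with ill-posedness $2a$. The proof shows
that a single invalid binary instrument is enough to cause this loss.

%%%%
\section{Conclusion}\label{sec:conclusion}

Kernel IV regression can be solved at the minimax rate without assuming that its integral
equation has a solution. The cost of misspecification is determined by the size of the optimal
dual function, and one closed-form estimator is optimal for all sizes.

Several questions remain. Algorithm~\ref{alg} takes $(\alpha,p,\beta)$ as inputs, and we have
not studied adaptation to them or optimized the dependence on $\delta$. The lower bounds are
proved for linear and Sobolev kernels, and other fixed kernels may allow faster rates. We have
also not determined the rates for first stages that lie between closedness and continuity.

\section*{Broader impact}

These results describe how stable an IV estimate is when the model holds only approximately.
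Under misspecification, the least-squares solution summarizes the observed distribution, and
estimating it accurately does not make it a causal effect.

\appendix

%%%%
\section{Proofs}\label{sec:proofs}

Throughout, $q=\alpha p$ and $Q_\lambda=(A+\lambda)^{-1/2}$, so that
$\|f\|_\lambda=\|Q_\lambda^{-1}f\|$. Unmarked norms are RKHS norms or operator norms. Let
$S:\U\to L^2(P_Z)$ be the inclusion. Then $S^*e=\E[e(Z)\varphi(Z)]$ and $C=S^*S$. Under
closedness, $T=SM$, and $\mu(z):=M^*\varphi(z)$ is a version of $\E[\phi(X)\mid Z=z]$ with
$\E[\mu(Z)\otimes\mu(Z)]=A$.

We often use that, for i.i.d.\ random elements $\zeta_i$ of a Hilbert space,
\begin{equation}\label{eq:second}
 \E\Big\|\frac1n\sum_i\zeta_i\Big\|^2\le\|\E\zeta_1\|^2+\frac1n\E\|\zeta_1\|^2 .
\end{equation}
In the upper bounds, $\lesssim$ hides constants that depend only on
$(B,\alpha,p,\beta,m,\delta)$.

\subsection{Proofs of Propositions \ref{prop:saddle} and \ref{prop:matrix}}

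\begin{proof}[Proof of Proposition \ref{prop:saddle}]
We have $\Psi(f,u)=\langle Tf-r,u\rangle-\frac12\|u\|_2^2$. Thus $u$ maximizes $\Psi(f,\cdot)$
exactly when $u=Tf-r$, and $f$ minimizes the affine function $\Psi(\cdot,u)$ exactly when
$T^*u=0$. Together these are the normal equation for $R$. All minimizers of $R$ have the same
residual $u^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:matrix}]
Let $\Phi,\Phi',\Upsilon,\Upsilon'$ have columns $\phi(x_i),\phi(x_i'),\varphi(z_i),\varphi(z_i')$.
Then $\hat u(f)=(\Upsilon\Upsilon^*+\mathcal I)^{-1}\Upsilon'\mathbf e$. Since
$\Upsilon^*(\Upsilon\Upsilon^*+\mathcal I)^{-1}=(\mathbf L+I)^{-1}\Upsilon^*$, we get
$\widehat G(f)=n^{-1}\Phi\mathbf P(\Phi'^*f-\mathbf y')$. The operator $\Phi\mathbf P\Phi'^*$ and the
matrix $\mathbf P\Phi'^*\Phi=\mathbf P\mathbf K'$ have the same nonzero eigenvalues, which gives the
claim about singularity. Substitution shows that $\Phi\mathbf a^j$ solves \eqref{eq:iteration}.
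Finally, \eqref{eq:omegahat} follows from
$(\Upsilon\Upsilon^*+\mathcal I)^{-1}=\mathcal I-\Upsilon(\mathbf L+I)^{-1}\Upsilon^*$.
\end{proof}

\subsection{Three lemmas}

At ridge level $1/n$, the operator $\Sigma$ need not be comparable to its mean. The first
lemma shows that it is large enough in each fixed direction. The comparison with the true
weights $e(z_i)$ in its proof is adapted from the analysis of balancing weights
\cite{HMZ19,HW21}.

\begin{lemma}\label{lem:ridge}
For every $e\in L^2(P_Z)$, $\E\|\Sigma^{-1/2}S^*e\|^2\le4\|e\|_2^2$. Moreover,
$\E\tr(\Sigma^{-1}C)\le5\N(1/n)$.
\end{lemma}

\begin{proof}
Let $v=n^{-1}\sum_ie(z_i)\varphi(z_i)$. By the Cauchy--Schwarz inequality,
$\langle v,g\rangle^2\le n^{-1}\sum_ie(z_i)^2\cdot\langle g,\Sigma g\rangle$ for all $g\in\U$.
Hence $\|\Sigma^{-1/2}v\|^2\le n^{-1}\sum_ie(z_i)^2$, whose mean is $\|e\|_2^2$. Since
$\|\Sigma^{-1}\|\le n$ and $\E v=S^*e$, we also have
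\[
 \E\|\Sigma^{-1/2}(v-S^*e)\|^2\le n\,\E\|v-S^*e\|^2\le\|e\|_2^2 .
\]
The first claim follows. For the second, write $C=\sum_jc_j\psi_j\otimes\psi_j$ with $c_j>0$
and $\psi_j$ orthonormal. The vector $\sqrt{c_j}\psi_j$ is the image under $S^*$ of the unit
vector $S\psi_j/\sqrt{c_j}$. Therefore
$c_j\E\langle\psi_j,\Sigma^{-1}\psi_j\rangle\le\min\{4,nc_j\}\le5c_j/(c_j+1/n)$. Sum over $j$.
\end{proof}

Let $\Delta=\Sigma^{-1}\Czx-M$. Let $\mathcal A$ be the $\sigma$-field generated by
$z_1,\dots,z_n$ and the whole second half of the sample.

\begin{lemma}\label{lem:first}
Under Assumption~\ref{asm}, for all $\mathcal A$-measurable $v\in\U$ and $\lambda\in(0,1]$,
\[
 \E\big[\|Q_\lambda\Delta^*v\|^2\mid\mathcal A\big]\le\frac{B}{n\lambda^\alpha}\|\Sigma^{-1/2}v\|^2 .
\]
\end{lemma}

\begin{proof}
Assumption~\ref{asm}(i), separability and continuity in $\lambda$ give, almost surely and for
all $\lambda\in(0,1]$,
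\begin{equation}\label{eq:leverage}
 \|Q_\lambda\phi(X)\|^2\le B\lambda^{-\alpha},\qquad \|MQ_\lambda\|^2\le B\lambda^{-\alpha}.
\end{equation}
Put $\xi_i=\phi(x_i)-\mu(z_i)$. Then
$\Czx=(\Sigma-n^{-1}\mathcal I)M+n^{-1}\sum_i\varphi(z_i)\otimes\xi_i$. With $g=\Sigma^{-1}v$, this
yields
\[
 \Delta^*v=\frac1n\sum_ig(z_i)\xi_i-\frac1nM^*g .
\]
Given $\mathcal A$, the function $g$ is fixed and the $\xi_i$ are independent and centered. By
\eqref{eq:leverage}, the conditional expectation in the statement is at most
\[
 \frac{B}{n^2\lambda^\alpha}\Big(\sum_ig(z_i)^2+\|g\|^2\Big)
 =\frac B{n\lambda^\alpha}\langle g,\Sigma g\rangle
 =\frac B{n\lambda^\alpha}\|\Sigma^{-1/2}v\|^2. \qedhere
\]
\end{proof}

In the third lemma, $\lambda_0\in(0,1]$ is any deterministic number. Write $Q_0=Q_{\lambda_0}$ and
\[
 \kappa=\frac{\lambda_0^{-\alpha-q}}n,\qquad \hat v=\Czx'f^*-\hat b',\qquad
 \bar\omega=\hat\omega(f^*)=\|\Sigma^{-1/2}\hat v\|,\qquad \Gamma=\Sigma^{-1/2}\Czx'Q_0 .
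\]
The last three are $\mathcal A$-measurable. Also put
$b(\lambda)=\|(\lambda Q_\lambda^2)^{m-1/2}f^*\|^2$.

\begin{lemma}\label{lem:master}
Suppose that Assumption~\ref{asm} holds, $\|f^*\|\le1$, and $\kappa$ is below a constant
depending only on $B$ and $\delta$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:aux}
 \bar\omega^2\lesssim\|u^*\|_2^2+\lambda_0^{\alpha-q},\qquad \|\Gamma\|^2\lesssim\lambda_0^{-q},
\end{equation}
and, for all $\lambda\in[\lambda_0,1]$ simultaneously,
\begin{equation}\label{eq:master}
 \|\hat f_\lambda-f^*\|_\lambda^2\lesssim
 \lambda b(\lambda)+\kappa\lambda+\frac{\lambda_0^{-q}}n+\|Q_\lambda\Delta^*\hat v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\kappa\le1$. Then $n\lambda_0^\alpha\ge1$, and Lemma~\ref{lem:ridge} gives
\begin{equation}\label{eq:trace1}
 n^{-1}\E\tr(\Sigma^{-1}C)\le5Bn^{p-1}\le5B\lambda_0^{\alpha-q}.
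\end{equation}
Taking $t=\lambda_0^\alpha$ and using $\|TQ_0\|\le1$ and \eqref{eq:leverage}, we also have
\begin{equation}\label{eq:trace2}
\begin{split}
 \E\|Q_0\mu(Z)\|^2=\|TQ_0\|_\HS^2
 &\le\|S(C+t)^{-1/2}\|_\HS^2\,\|(C+t)^{1/2}MQ_0\|^2\\
 &\le\N(t)(1+B)\lesssim\lambda_0^{-q}.
\end{split}
\end{equation}

\emph{Second moments.}
The vector $\hat v$ is the average of $(f^*(x_i')-y_i')\varphi(z_i')$. The scalar factors are
bounded by $2$, and the mean is $S^*u^*$. Apply \eqref{eq:second} conditionally on the first
half, and then Lemma~\ref{lem:ridge} and \eqref{eq:trace1}. This gives
\[
 \E\bar\omega^2\le4\|u^*\|_2^2+20B\lambda_0^{\alpha-q}.
\]
The mean of $M^*\hat v$ is $T^*u^*=0$, by \eqref{eq:normal}. So \eqref{eq:second} and
\eqref{eq:trace2} give
\[
 \E\|Q_0M^*\hat v\|^2\le\frac4n\E\|Q_0\mu(Z)\|^2\lesssim\frac{\lambda_0^{-q}}n .
\]
The mean of $\Czx'$ is $S^*T$. Apply \eqref{eq:second} conditionally in the Hilbert--Schmidt
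norm, and Lemma~\ref{lem:ridge} to $e=TQ_0h_j$ for an orthonormal basis $(h_j)$ of $\F$. Then
\[
 \E\|\Gamma\|_\HS^2\le4\|TQ_0\|_\HS^2+\frac{B\lambda_0^{-\alpha}}n\E\tr(\Sigma^{-1}C)
 \lesssim\lambda_0^{-q}.
\]
The linear part of $\widehat G$ is $\widehat A=(M+\Delta)^*\Czx'$, and
\[
 Q_0(\widehat A-A)Q_0=Q_0\Delta^*\Czx'Q_0+Q_0(M^*\Czx'-A)Q_0 .
\]
By Lemma~\ref{lem:first} with $v=\Czx'Q_0h_j$, the expected squared Hilbert--Schmidt norm of
the first term is at most $Bn^{-1}\lambda_0^{-\alpha}\E\|\Gamma\|_\HS^2\lesssim\kappa$. The second
term is the centered average of $Q_0\mu(z_i')\otimes Q_0\phi(x_i')$, and it obeys the same bound
by \eqref{eq:leverage} and \eqref{eq:trace2}.

By Markov's inequality, with probability at least $1-\delta/2$ we have \eqref{eq:aux} and
\begin{equation}\label{eq:event}
 \|Q_\lambda M^*\hat v\|^2\lesssim\lambda_0^{-q}/n,\qquad
 \|Q_\lambda(\widehat A-A)Q_\lambda\|^2\lesssim\kappa
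\end{equation}
at $\lambda=\lambda_0$. Since $Q_\lambda$ and $Q_0$ commute and $\|Q_\lambda Q_0^{-1}\|\le1$,
\eqref{eq:event} then holds for all $\lambda\ge\lambda_0$.

\emph{The iteration.}
Work on this event, fix $\lambda\in[\lambda_0,1]$ and write $Q=Q_\lambda$. For small $\kappa$ we
have $\|Q(\widehat A+\lambda)Q-\mathcal I\|\le1/2$. Hence $\widehat A+\lambda$ is invertible and
$\|(\widehat A+\lambda)^{-1}h\|_\lambda\le2\|Qh\|$ for all $h\in\F$.

Let $f^j=f^*-(\lambda Q^2)^jf^*$. Then $f^0=0$, and for $j\ge1$,
\[
 A(f^j-f^*)+\lambda(f^j-f^{j-1})=0,\qquad
 \|f^j-f^*\|_\lambda^2=\lambda\|(\lambda Q^2)^{j-1/2}f^*\|^2\le\lambda .
\]
Subtract the first identity from \eqref{eq:iteration}, and use
$\widehat G(f)=(M+\Delta)^*\hat v+\widehat A(f-f^*)$. The differences $d_j=\hat f^j-f^j$ satisfy
\[
 (\widehat A+\lambda)d_j=\lambda d_{j-1}-M^*\hat v-\Delta^*\hat v-(\widehat A-A)(f^j-f^*).
\]
As $\lambda\|Qd_{j-1}\|\le\|d_{j-1}\|_\lambda$, it follows that
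\[
 \|d_j\|_\lambda\le2\|d_{j-1}\|_\lambda+2\|QM^*\hat v\|+2\|Q\Delta^*\hat v\|
 +2\sqrt\lambda\,\|Q(\widehat A-A)Q\| .
\]
Iterate from $d_0=0$, apply \eqref{eq:event}, and use
$\|f^m-f^*\|_\lambda^2=\lambda b(\lambda)$. This proves \eqref{eq:master}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:consistency}}

Both $\hat f_\lambda$ and $f^*$ scale linearly with $Y$, so we may divide $Y$ by
$\max\{1,\|f^*\|\}$ and assume $\|f^*\|\le1$. Assumption~\ref{asm} holds with $\alpha=p=1$. Apply
Lemma~\ref{lem:master} with $\lambda_0=\lambda$, so that $\kappa=1/(n\lambda^2)\to0$. By
Lemma~\ref{lem:first}, the conditional Markov inequality and \eqref{eq:aux}, we also have
$\|Q_\lambda\Delta^*\hat v\|^2\lesssim\bar\omega^2/(n\lambda)\lesssim\kappa\lambda$ outside a further
event of probability $\delta/2$. Dividing \eqref{eq:master} by $\lambda$ gives
\[
 \|\hat f_\lambda-f^*\|^2\lesssim b(\lambda)+\kappa
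\]
with probability at least $1-\delta$, for large $n$. Since $f^*\perp\ker A$, the spectral
theorem and dominated convergence show that $b(\lambda)\to0$. As $\delta$ is arbitrary, the
theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

Take $\lambda_0=n^{-1/(1+\beta+q)}$, as in Algorithm~\ref{alg}. Then
$\lambda_0^{-q}/n=\lambda_0^{1+\beta}$ and $\kappa=\lambda_0^{1+\beta-\alpha}\to0$. The threshold
\eqref{eq:omega0} satisfies $\omega_0^2=\lambda_0^{\alpha-q}$, and
\begin{equation}\label{eq:Lambda2}
 \Lambda_n(w)^{1+\beta+\alpha}=(w\vee\omega_0)^2/n\qquad\text{for all }w\ge0 .
\end{equation}
Since $2m-1\ge\beta$, we have $(\lambda/(t+\lambda))^{2m-1}t^\beta\le\lambda^\beta$ for all $t\ge0$,
and hence $b(\lambda)\le\lambda^\beta$. For $\lambda\in[\lambda_0,1]$ we also have
$\kappa\le\lambda^{1+\beta-\alpha}\le\lambda^\beta$. So \eqref{eq:master} becomes
\begin{equation}\label{eq:master2}
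 \|\hat f_\lambda-f^*\|_\lambda^2\lesssim\lambda^{1+\beta}+\|Q_\lambda\Delta^*\hat v\|^2
 \qquad\text{for all }\lambda\in[\lambda_0,1].
\end{equation}

The parameter $\hat\lambda$ is not $\mathcal A$-measurable, so we compare it with
$\bar\lambda=\min\{1,\Lambda_n(\bar\omega)\}$, which is. By Lemma~\ref{lem:first} and the
conditional Markov inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:two}
 \|Q_\lambda\Delta^*\hat v\|^2\lesssim\frac{\bar\omega^2}{n\lambda^\alpha}
 \qquad\text{for }\lambda\in\{\lambda_0,\bar\lambda\}.
\end{equation}
Work on the intersection of this event with that of Lemma~\ref{lem:master}.

\emph{The pilot.}
By \eqref{eq:Lambda2}--\eqref{eq:two},
$\|\hat f_{\lambda_0}-f^*\|_{\lambda_0}^2\lesssim(\bar\omega\vee\omega_0)^2/(n\lambda_0^\alpha)$. Since
$\hat\omega(f)=\|\Sigma^{-1/2}(\Czx'f-\hat b')\|$, the triangle inequality and \eqref{eq:aux} give
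\[
 |\hat\omega-\bar\omega|^2\le\|\Gamma\|^2\,\|\hat f_{\lambda_0}-f^*\|_{\lambda_0}^2
 \lesssim\kappa\,(\bar\omega\vee\omega_0)^2 .
\]
For $n\ge n_0$, the numbers $\hat\omega\vee\omega_0$ and $\bar\omega\vee\omega_0$ are therefore
within a factor of two. By \eqref{eq:Lambda2}, $\bar\lambda/4\le\hat\lambda\le4\bar\lambda$.

\emph{The final estimate.}
By \eqref{eq:aux}, $\bar\omega\vee\omega_0\lesssim\omega\vee\omega_0\le1$. For $n\ge n_0$ this implies
$\bar\lambda=\Lambda_n(\bar\omega)\lesssim\Lambda_n(\omega)$. Then \eqref{eq:two} and
\eqref{eq:Lambda2} give
\[
 \|Q_{\hat\lambda}\Delta^*\hat v\|^2\le4\|Q_{\bar\lambda}\Delta^*\hat v\|^2
 \lesssim\bar\lambda^{1+\beta}\lesssim\hat\lambda^{1+\beta}.
\]
By \eqref{eq:master2}, $\|\hat f-f^*\|_{\hat\lambda}^2\lesssim\hat\lambda^{1+\beta}$. Finally,
$t^\gamma\le\lambda^{\gamma-1}(t+\lambda)$ for $t\ge0$ and $\gamma\in[0,1]$, so
\[
 \|A^{\gamma/2}(\hat f-f^*)\|^2\le\hat\lambda^{\gamma-1}\|\hat f-f^*\|_{\hat\lambda}^2
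 \lesssim\hat\lambda^{\beta+\gamma}\lesssim\Lambda_n(\omega)^{\beta+\gamma}.
\]
This proves part (a). \qed

\subsection{A family of hard distributions}\label{sec:family}

Both lower bounds use the following construction and Assouad's method \cite{Tsybakov09}. Put
$\lambda=\Lambda_n(\omega)$ and $\rho=\lambda^{(\alpha-q)/2}\le1$. Since
$n^{-1/(1+q)}\le\lambda\le1$, we have $\lambda^{-\alpha}\le n$ and $\lambda^{-q}\le\sqrt n$.

Let $\pi$ be a symmetric probability measure on $\TT^d$ that dominates half of the uniform
measure. Then $\pi*e_j=\pi_je_j$, and we require $\pi_j>0$ for all $j$. Let $\mathcal J$ index
$J$ nonconstant basis functions, where
\begin{equation}\label{eq:block}
 J\asymp\lambda^{-q},\qquad \pi_j\asymp\rho\quad\text{for }j\in\mathcal J .
\end{equation}
We specify $\pi$ and $\mathcal J$ later. For $\sigma\in\{\pm1\}^{\mathcal J}$, set
$\eta_\sigma=\epsilon\sum_{j\in\mathcal J}\sigma_je_j$ with $\epsilon^2=c_0/n$. The constants
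implied below do not depend on $c_0$, $n$ or $\omega$. Because $J\epsilon\lesssim\sqrt{c_0}$ and
$J\epsilon^2/\rho^2\lesssim c_0$, a small enough constant $c_0$ ensures
\begin{equation}\label{eq:small}
 \sup|\eta_\sigma|\le\frac14,\qquad \epsilon^2\sum_{j\in\mathcal J}\pi_j^{-2}\le1 .
\end{equation}
The instrument $Z=(V,W)$ is uniform on $\TT^d\times\{\pm1\}$. Write $\pi^v$ for the translate of
$\pi$ by $v$. We define $P_\sigma$ according to which term of \eqref{eq:Lambda} is larger.

\paragraph{Case 1: $\lambda^{1+\beta+q}=1/n$.}
Given $Z=(v,w)$, draw $X\sim\pi^v$, and independently a sign $Y$ with mean $\eta_\sigma(v)$. Then
$Tf=\pi*f$ and $r=\eta_\sigma$. The equation $Tf=r$ is solved by
$f_\sigma=\sum_{j\in\mathcal J}\sigma_jt_je_j$, where $t_j=\epsilon/\pi_j$. So $u^*=0$.

\paragraph{Case 2: $\lambda^{1+\beta+\alpha}=\omega^2/n$.}
Given $Z=(v,w)$, draw $X$ from the probability measure $\pi^v(dx)+w\,\eta_\sigma(x)\,dx$, and set
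$Y=\omega w$. Then $Tf(v,w)=\pi*f(v)+w\langle\eta_\sigma,f\rangle_{L^2}$, and
\[
 \|Tf-r\|_2^2=\sum_j\pi_j^2\langle f,e_j\rangle_{L^2}^2
 +\big(\langle\eta_\sigma,f\rangle_{L^2}-\omega\big)^2 .
\]
The unique minimizer over $L^2(\TT^d)$ is $f_\sigma=\sum_{j\in\mathcal J}\sigma_jt_je_j$, where now
\[
 t_j=\frac{\omega\epsilon}{\pi_j^2}\Big(1+\epsilon^2\sum_{i\in\mathcal J}\pi_i^{-2}\Big)^{-1}.
\]
Comparison with $f=0$ shows that $\|u^*\|_2\le\omega$.

\medskip
In both cases $X$ is uniform, $t_j$ does not depend on $\sigma$, and $f^*=f_\sigma$ whenever $\F$
contains $e_j$ for all $j\in\mathcal J$. By \eqref{eq:block}, \eqref{eq:small} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:size}
 \rho^2Jt_j^2\asymp c_0\lambda^{1+\beta},\qquad
 \|\pi*f\|_{L^2}^2\le\|Tf\|_2^2\le2\|\pi*f\|_{L^2}^2 .
\end{equation}

Suppose that $\sigma$ and $\sigma'$ differ in one coordinate, so that
$\|\eta_\sigma-\eta_{\sigma'}\|_{L^2}^2=4\epsilon^2$. In Case 1 the conditional variance of $Y$ is
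at least $1/4$. In Case 2 the conditional laws of $X$ have the same singular part, and their
absolutely continuous parts have density at least $1/4$. In either case
$\chi^2(P_\sigma,P_{\sigma'})\le16\epsilon^2$. The Kullback--Leibler divergence between the laws of
$2n$ observations is then at most $32c_0$. By Pinsker's inequality, their total variation
distance is at most $1/2$ if $c_0\le1/64$.

Given an estimator $\tilde f$, let $D$ count the $j\in\mathcal J$ with
$\sigma_j\langle\tilde f,e_j\rangle_{L^2}\le0$. For uniformly random $\sigma$, each $j$ is counted
with probability at least $1/4$. Thus $\E D\ge J/4$, and $\Pr(D\ge J/8)\ge1/8$ because $D\le J$.
Also $\|\tilde f-f_\sigma\|_{L^2}^2\ge D\min_jt_j^2$. By \eqref{eq:size}, there is a $\sigma$ for which
\begin{equation}\label{eq:assouad}
 \rho^2\|\tilde f-f_\sigma\|_{L^2}^2\gtrsim c_0\lambda^{1+\beta}
 \quad\text{with probability at least }1/8\text{ under }P_\sigma .
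\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(b)}

In Section~\ref{sec:family}, take $d=1$ and any $J=\lceil\lambda^{-q}\rceil\le2\lambda^{-q}$
nonconstant basis functions. Let $\pi$ put mass $\rho/2$ at the origin and spread the rest
uniformly, so that $\pi_j=\rho/2$ on $\mathcal J$. We first use the kernels
\[
 k(x,x')=\frac\lambda{4\rho^2}\sum_{j\in\mathcal J}e_j(x)e_j(x'),\qquad
 l(z,z')=\frac{\lambda^\alpha}8\sum_{j\in\mathcal J}e_j(v)e_j(v')+\frac{ww'}2 .
\]
Both are bounded by one, since $e_j^2\le2$. For $f\in\F$ we have
$\|f\|_\F^2=4\rho^2\lambda^{-1}\|f\|_{L^2}^2$. So \eqref{eq:size} gives
$\lambda/16\preceq A\preceq\lambda/8$.

We check that $P_\sigma\in\mathcal P(\beta,\omega)$. The first stage is closed by the formulas
for $Tf$. The eigenvalues of $C$ are $\lambda^\alpha/8$, with multiplicity $J$, and $1/2$. Hence
$\N(t)\le1+J(\lambda^\alpha/t)^p\le3t^{-p}$. Moreover,
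\[
 \|f\|_\infty^2\le2J\|f\|_{L^2}^2\le16\lambda^{-\alpha}\|Tf\|_2^2,\qquad
 \|Mf\|_\U^2\le8\lambda^{-\alpha}\|Tf\|_2^2 .
\]
Since $A\preceq\lambda$, we have $\lambda^{-\alpha}A\preceq A^{1-\alpha}\preceq t^{-\alpha}(A+t)$ for
every $t>0$. So Assumption~\ref{asm} holds with $B=24$. By \eqref{eq:size},
$\|A^{-\beta/2}f_\sigma\|_\F^2\lesssim\lambda^{-\beta-1}\rho^2\|f_\sigma\|_{L^2}^2\lesssim c_0$, so this
norm is at most one for small $c_0$. On the event in \eqref{eq:assouad},
\[
 \|A^{\gamma/2}(\tilde f-f_\sigma)\|_\F^2
 \ge(\lambda/16)^\gamma\,4\rho^2\lambda^{-1}\|\tilde f-f_\sigma\|_{L^2}^2
 \gtrsim c_0\lambda^{\beta+\gamma}.
\]

To pass to the fixed linear kernels, replace $X$ and $Z$ by their finite-dimensional feature
vectors, placed in the unit ball of $\ell^2$. The functions $Tf$ and $r$ lie in $\U$, so they
depend on $Z$ only through its feature vector and are unchanged. The added directions of
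$\ell^2$ give functions that vanish almost surely. They affect neither Assumption~\ref{asm}
nor $f^*$, and projecting them out of an estimator does not increase its loss. The new sample
is a function of the old one, so the bound persists. \qed

\subsection{Proof of Theorem \ref{thm:sobolev}}

Here $\beta=0$, $\alpha<1$ and $q=d/(2s+2a)$. Direct substitution gives
$\Lambda_n(\omega)^{s/(s+a)}\asymp r_n(\omega)$.

\emph{Part (a).}
For $t\in(0,1]$, let $\nu=t^{-1/(2s+2a)}$ and $w_j=\langle j\rangle^{-2a}+t\langle j\rangle^{2s}$. By
\eqref{eq:link}, $\|f\|_t^2\gtrsim\sum_jw_j\langle f,e_j\rangle_{L^2}^2$. Splitting at
$\langle j\rangle=\nu$ and using $2s>d$, we find
\[
 \sum_jw_j^{-1}\lesssim\nu^{2a+d}+t^{-1}\nu^{d-2s}=2t^{-\alpha},\qquad
 \langle j\rangle^d\le t^{-\alpha}w_j .
\]
The first bound and the Cauchy--Schwarz inequality give
$\|f\|_\infty^2\lesssim t^{-\alpha}\|f\|_t^2$. The second gives
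$\|Mf\|_\U^2\le B_0^2\|f\|_{H^{d/2}}^2\lesssim t^{-\alpha}\|f\|_t^2$. Thus
$\mathcal S(\omega)\subseteq\mathcal P(0,\omega)$ for a suitable $B$.

Let $h=\hat f-f^*$. Theorem~\ref{thm:main}(a) with $\gamma=0$ and $\gamma=1$ gives
$\|h\|_{H^s}^2\lesssim1$ and $\|h\|_{H^{-a}}^2\lesssim\Lambda_n(\omega)$. The claim follows from
H\"older's inequality in the form
$\|h\|_{L^2}\le\|h\|_{H^{-a}}^{s/(s+a)}\|h\|_{H^s}^{a/(s+a)}$.

\emph{Part (b).}
The identity
$\langle j\rangle^{-a}=\Gamma(a/2)^{-1}\int_0^\infty t^{a/2-1}e^{-t}e^{-t|j|^2}dt$, with $\Gamma$ here
the gamma function, shows that the $\langle j\rangle^{-a}$ are the Fourier coefficients of a
mixture of wrapped Gaussian distributions. Let $\pi$ be the average of this mixture and the
uniform measure. Then $\frac12\langle j\rangle^{-a}\le\pi_j\le\langle j\rangle^{-a}$.

With $\lambda=\Lambda_n(\omega)$ and $\nu=\lambda^{-1/(2s+2a)}$, let
$\mathcal J=\{j:\nu\le|j|\le2\nu\}$. Since $\nu^d=\lambda^{-q}$ and $\nu^{-a}=\rho$,
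\eqref{eq:block} holds. The first condition in \eqref{eq:link} follows from \eqref{eq:size}.
The second follows from $\|\pi*f\|_{H^{a+d/2}}\le\|f\|_{H^{d/2}}$ and
$|\langle\eta_\sigma,f\rangle_{L^2}|\le\|f\|_{L^2}$. The third holds because the eigenvalues of $C$
are a constant times $\langle j\rangle^{-2a-d}$, each taken twice.

As $\nu^{2s}=\rho^2/\lambda$, \eqref{eq:size} gives $\|f_\sigma\|_\F^2\lesssim c_0$. So
$P_\sigma\in\mathcal S(\omega)$ for small $c_0$. By \eqref{eq:assouad}, the squared $L^2$ error is
at least a constant times $\lambda/\rho^2=\lambda^{s/(s+a)}$ with probability at least $1/8$ under
some $P_\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:impossible}}

We hide part of the first stage behind random signs, a device familiar from lower bounds for
functional estimation \cite{RB90}. In this proof $n$ is the total sample size.

Let $Z=(N,V)$, where $\Pr(N=j)=2^{-j}$ for $j\ge1$ and $V$ is independent and uniform on
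$[0,1]$. Given $Z=(j,v)$, draw $(\zeta,Y)\in\{\pm1\}^2$ with probabilities
$\frac14(1+g_j(v)\zeta+r_jy)$, and let $X$ be $\zeta$ times the $j$th basis vector of $\ell^2$. The
risk separates over the coordinates of $f\in\F=\ell^2$, and coordinate $j$ is minimized at
$f_j^*=r_j\int g_j/\int g_j^2$.

Put $a_j=2^{-j-3}$. Each coordinate is in one of three states.
\begin{itemize}
\item \emph{Off}: $g_j=a_j$ and $r_j=0$. Then $f_j^*=0$.
\item \emph{On}: $g_j=r_j=a_j$. Then $f_j^*=1$.
\item \emph{Masked}: $r_j=a_j$, and $g_j(v)=a_j+\frac12\tau_i\sin(2\pi Lv)$ on
$[\frac{i-1}L,\frac iL]$ for some integer $L$ and signs $\tau_1,\dots,\tau_L$. Then
$f_j^*=a_j^2/(a_j^2+1/8)\le2^{-2j-3}$.
\end{itemize}
If at most one coordinate is on, then $f^*\in\ell^2$, $T$ is injective, and the conditional law
is continuous. Suppose that $\tilde f_n$ is consistent at every such distribution.

We choose coordinates $1=j_1<j_2<\cdots$ and sample sizes $n_1<n_2<\cdots$ inductively. At step
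$t$, let $P_t$ have $j_1,\dots,j_{t-1}$ masked as already chosen, $j_t$ on, and all other
coordinates off. By consistency, there is $n_t>n_{t-1}$ such that the event $E_t$ that
coordinate $j_t$ of $\tilde f_{n_t}$ exceeds $3/4$ has probability at least $0.9$ under $P_t$.

Now mask $j_t$ with $L=10n_t^2$ and independent uniform signs. With probability at least
$0.9$, no two of the $n_t$ values of $V$ fall in the same one of the $L$ intervals. Given such
instrument values, each sign enters the likelihood at most once and linearly, so averaging
over the signs gives the same conditional law as under $P_t$. Hence there is a fixed choice of
signs for which $E_t$ has probability at least $0.8$. Fix this mask, and choose $j_{t+1}>j_t$
with $n_t2^{1-j_{t+1}}\le0.1$.

Let $P$ have all the $j_t$ masked and all other coordinates off. It differs from the
distribution fixed at the end of step $t$ only on $\{N\ge j_{t+1}\}$, an event of probability
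$2^{1-j_{t+1}}$. So $E_t$ has probability at least $0.7$ under $P$, for every $t$. But
$f^*_{j_t}\le1/32$ under $P$, so $\|\tilde f_{n_t}-f^*\|_\F\ge1/2$ on $E_t$. This contradicts
consistency at $P$. \qed

\end{document}
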